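# Efficient Causal Inference in Short Panels under a Linear Factor Model: From Minimal Bridge Functions to Minimal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imbens, Kallus and Mao (2021) estimate the counterfactual mean of treated units in a linear factor model with a fixed number of periods. Their estimator is asymptotically normal, and they minimize its variance over GMM weighting matrices. We find the smallest variance that any estimator can achieve in this model, in the local asymptotic minimax sense, and construct an estimator that attains it. The number of confounders and all latent distributions are unknown, and bridge functions may be nonunique. The estimator is asymptotically normal throughout the model and has locally uniform confidence intervals. Its variance never exceeds that of regularized GMM and can be smaller by an arbitrarily large factor. We prove optimality at nonnormal laws satisfying a regularity condition, and also at normal laws, where the factor loadings are not identified. The theory holds under a weaker rank condition than the original one, which one post-treatment period can satisfy for any number of confounders.

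## 1 Introduction

Repeated observations of the same units make it possible to adjust for confounders that are never measured. Under a linear factor model, many methods for doing so need a long panel. Imbens, Kallus and Mao (2021), henceforth IKM, showed that a short one suffices. With $r$ confounders and at least $r$ informative periods on each side of the treatment date, a linear *bridge function* of the pre-treatment outcomes identifies the average effect on the treated. Their main theorem gives a $\sqrt N$-consistent, asymptotically normal estimator based on the bridge function of smallest norm.

That estimator uses only first and second moments, whereas the model makes the errors independent of the confounders and independent across the treatment date. In this paper we determine how much precision these assumptions allow. The difficulty is that the observed law is a convolution of three unknown multivariate laws, and only part of it is seen for treated units. Neither these laws nor the factor loadings need be identified.

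We express the independence assumptions as polynomial identities in observable moments and use their sample versions as control variates. The resulting estimator requires no deconvolution and no test of normality. Our main result is that these identities contain all of the first-order information. To prove it, we show that every perturbation of the observed law that respects the identities can be reproduced within the factor model once a little band-limited noise is added, at almost no increase in Fisher information.

Section 2 states the model and reviews earlier work. Section 3 derives the identities. Section 4 gives the estimator, its limit theory and the matching lower bound. Section 5 discusses the scope of the results, Section 6 concludes, and the appendix contains the proofs.

## 2 Problem Setup

We observe $N$ i.i.d. units in periods $t=-T_0,\dots,T_1$, with covariates $X\in\mathbb R^d$. Units with $A=1$ are treated from period $0$ onward, and units with $A=0$ are never treated. The subscripts "pre" and "post" refer to $t<0$ and $t>0$. The target is
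$$\gamma=\mathbb E[Y_0(0)\mid A=1].$$
Write $W=(Y_{\rm pre},X)$ and $Z=(Y_{\rm post}(0),X)$, and fix $\nu\in(4,8]$.

**Assumption 1 (Linear Factor Model).** $Y_t(0)=V_t^\top U+b_t^\top X+\epsilon_t$, with $U\in\mathbb R^r$ unobserved and $\mathbb E\epsilon_t=0$. The blocks $(A,U,X)$, $(\epsilon_{\rm pre},\epsilon_0)$ and $\epsilon_{\rm post}$ are mutually independent and have finite moments of order $\nu$. Also, $0<\mathbb P(A=1\mid U,X)<1$ almost surely.

Dependence within a block is unrestricted. These are the independence conditions used in IKM's proofs. Put $F=(U,X)$ and $k=r+d$, and let $\mathbf V_{\rm pre}$ and $\mathbf V_{\rm post}$ have rows $V_t^\top$.

**Assumption 2 (Informative Outcomes).** $\mathbf V_{\rm pre}$ has rank $r$, and for every $v\ne0$, $\mathbb E[v^\top F\mid Z,A=0]$ is not almost surely zero.

In place of the second condition, IKM require that $\mathbb E[FF^\top\mid A=0]$ be invertible and that $\mathbf V_{\rm post}$ have rank $r$. Then $\mathbb E[ZF^\top\mid A=0]$ has full column rank, so Assumption 2 follows. Their condition forces $T_1\ge r$, and ours does not. It is a linear version of the completeness condition of Miao, Geng and Tchetgen Tchetgen (2018).

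**Notation.** Let $D=(Y_{\rm pre},Y_0(0),Y_{\rm post}(0),X)\in\mathbb R^p$. Then
$$D=LF+\epsilon,\qquad L=\begin{bmatrix}\mathbf V&\mathbf B\\0&I_d\end{bmatrix},$$
where $\epsilon$ is zero in the $X$ coordinates. The diagonal matrices $J_-$, $J_+$ and $J_w$ project onto the outcomes with $t\le0$, the outcomes with $t>0$, and the coordinates of $W$. We write $u^\pm=J_\pm u$, and $e_0$ is the coordinate vector of period $0$.

The observation $O$ is $(A,D)$ for controls and $(A,J_wD)$ for treated units. We omit the treated outcomes $Y_t(1)$, which the model leaves unrestricted. Let $\mathcal P_r$ be the set of laws of $O$ allowed by Assumptions 1 and 2, let $\pi_a=\mathbb P(A=a)$, and let $P_N$ be the empirical law.

### 2.1 Special Example: Two-Way Fixed Effects

Suppose $Y_t(0)=U+b_t+\epsilon_t$. The difference $Y_0-Y_{-1}$ is free of $U$, and difference-in-differences uses its mean among controls. The model also makes this difference independent of $Y_1$ among controls.

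The difference $Y_1-Y_0$ is free of $U$ too, but it generally depends on every observed outcome. It still satisfies a restriction. The ratio
$$\frac{\mathbb E[(Y_1-Y_0)e^{i(u_0Y_0+u_1Y_1)}\mid A=0]}{\mathbb E[e^{i(u_0Y_0+u_1Y_1)}\mid A=0]}$$
is a function of $u_0$ plus a function of $u_1$. Identities of this kind underlie the lemma of Kotlarski (1967). In a factor model, the combinations that remove $U$ are unknown and must be learned together with such identities.

### 2.2 Existing Approaches and Their Limitations

**Regularized bridge functions.** IKM optimize the weighting matrix for a fixed bridge function and note that another bridge function can give a smaller variance. Bennett et al. (2022) and Zhang et al. (2023) extend inference with nonunique bridge functions to nonparametric models.

**Efficiency for bridge equations.** Cui et al. (2024) derive an efficiency bound for the model defined by a bridge equation, at laws where bridge functions are unique. Ai and Shan (2025) study efficient GMM for a parametric bridge function. These models omit the additive independent errors of Assumption 1.

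**Short panels.** Callaway and Karami (2023) use moment conditions that allow serially correlated errors. Ishimaru (2026) proves identification under nonlinear heterogeneity and estimates the latent densities by parametric or sieve likelihood.

**Latent convolution models.** Bickel and Ritov (1987) obtain efficient errors-in-variables estimators when the errors are assumed normal. For unknown error laws, Bonhomme and Robin (2010) and Ben-Moshe (2021) build estimators from derivatives of log characteristic functions, as we do. Carrasco and Florens (2000) develop regularized GMM for a continuum of moments. Poirier (2017) obtains efficiency under independence restrictions on residuals that can be computed from the data and the parameter. Here $U$ and $\epsilon$ cannot be so computed.

**Summary.** To our knowledge, this literature gives neither the best attainable variance for $\gamma$ in $\mathcal P_r$ nor an estimator shown to attain it.

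## 3 Identification via Bridge Contrasts

**Definition 1 (Bridge Contrasts).** Let $\mathcal L$ be the column space of $L$. A bridge contrast is a vector in $\mathcal N=\mathcal L^\perp$. Define
$$\mathcal N_\pm=\{n\in\mathcal N:J_\mp n=0\},\qquad \mathcal N_w=\{n\in\mathcal N:J_wn=n\},$$
and let $\Pi,\Pi_\pm,\Pi_w$ be the orthogonal projections onto $\mathcal N,\mathcal N_\pm,\mathcal N_w$.

Every bridge contrast satisfies $n^\top D=n^\top\epsilon$. IKM's bridge functions $\theta^\top W$ correspond to the $n\in\mathcal N_-$ with $n^\top e_0=1$, through $n^\top D=Y_0(0)-\theta^\top W$.

With subscripts $1,2,3$ indexing independent units, define for $u\in\mathbb R^p$
$$\begin{aligned}
\mu_\pm(u)&=\mathbb E\big[(1-A)(I-J_\mp)D\,e^{iu^\top(I-J_\pm)D}\big],\\
\mu_w(u)&=\mathbb E\big[A_1(1-A_2)J_w(D_1-D_2)\,e^{iu^\top J_w(D_1+J_-D_2)}\big],\\
\mu(u)&=\mathbb E\Big[\textstyle\prod_{j=1}^3(1-A_j)\,(D_1-D_2-D_3)\,e^{iu^\top(D_1+J_-D_2+J_+D_3)}\Big].
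\end{aligned}$$
These functions depend only on the law of $O$.

**Lemma 1.** Under Assumption 1, the real and imaginary parts of $\mu_\pm(u)$, $\mu_w(u)$ and $\mu(u)$ lie in $(I-J_\mp)\mathcal L$, $J_w\mathcal L$ and $\mathcal L$, respectively.

Let $\omega$ be the standard normal law on $\mathbb R^p$, and put
$$\Gamma_\pm=\operatorname{Re}\int\mu_\pm\mu_\pm^*\,d\omega,\qquad \Gamma=\operatorname{Re}\int\mu\mu^*\,d\omega,$$
where $*$ is the conjugate transpose. Lemma 1 suggests projecting onto the null spaces of these matrices. However, $\Gamma$ loses rank when the confounders are normal, and the projection is discontinuous there.

We use a polynomial in its place. Let $E_j(M)$ be the sum of the $j\times j$ principal minors of $M$, with $E_0=1$, and set
$$\mathcal A_k(M)=\sum_{j=0}^k(-1)^jE_{k-j}(M)M^j.$$
If $M$ is positive semidefinite of rank at most $k$, with leading eigenvalues $l_1,\dots,l_k$, then
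$$\mathcal A_k(M)=\prod_{j=1}^k(l_jI-M)=l_1\cdots l_k\operatorname{Proj}_{\ker M}.\tag{1}$$
With $k_-=k$ and $k_+=\min(k,T_1+d)$, define the symmetric matrices
$$R=\mathcal A_k(\Gamma),\qquad R_\pm=(I-J_\mp)\mathcal A_{k_\pm}(\Gamma_\pm),\qquad R_w=J_w\mathcal A_k(J_w\Gamma_-J_w).$$

Let $\bar w=\mathbb E[AJ_wD]$, $S_0=\mathbb E[(1-A)DD^\top]$ and $S_1=\mathbb E[AJ_wDD^\top J_w]$. Collect the moments of a law $Q$ in
$$m(Q)=(\pi_1,\bar w,S_0,S_1,\mu_-,\mu_+,\mu_w,\mu).$$
We regard $m(Q)$ as an element of a real Hilbert space, with the $L^2(\omega)$ norm on the functions. Let $c_k(m)$ be the list
$$R_-\mu_-,\quad R_+\mu_+,\quad R_w\mu_-,\quad R_w\mu_w,\quad R\mu,\tag{2a}$$
$$R_-\Gamma,\quad R_+\Gamma,\quad R_w\Gamma,\tag{2b}$$
$$R_w\bar w,\quad R_w(\pi_0S_1-\pi_1S_0J_w),\quad R(S_0J_--J_-S_0)R.\tag{2c}$$
It is a continuous polynomial map between Hilbert spaces. Finally, put
$$n(m)=\frac{R_-e_0}{e_0^\top R_-e_0},\qquad g_k(m)=-\frac{n(m)^\top\bar w}{\pi_1}.$$

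**Theorem 1.** For every $Q\in\mathcal P_r$,
$$\operatorname{rank}\Gamma_-=k,\qquad \gamma(Q)=g_k(m(Q)),\qquad c_k(m(Q))=0.$$

The contrast $n(m)$ corresponds to IKM's minimal bridge function. The identities $c_k=0$ supply the additional information.

## 4 Regularized Efficient Estimation

Each entry of $m$ is an expectation over at most three units. Hence $m(Q)=\mathbb E_QH(O_1,O_2,O_3)$ for a symmetric continuous kernel with $\|H\|\le C(1+\sum_j\|O_j\|^2)$. The influence functions of $m$, $g_k$ and $c_k$ are
$$\iota_Q(o)=3\{\mathbb E_QH(o,O_2,O_3)-m(Q)\},\qquad \varphi_Q=g_k'(m(Q))\iota_Q,\qquad \zeta_Q=c_k'(m(Q))\iota_Q.$$
At the true law $P$, let $\mathcal C$ be the closure in $L^2(P)$ of the functions $\langle\alpha,\zeta_P\rangle$. Define
$$\psi^*=\varphi_P-\operatorname{Proj}_{\mathcal C}\varphi_P,\qquad \sigma_*^2=\mathbb E_P[\psi^{*2}].$$

We estimate this projection by ridge regression, following the control-variate principle of Brown and Newey (1998).

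1. Compute $\hat m=m(P_N)$. Let $\hat k$ be the number of eigenvalues of $\hat\Gamma_-$ above $N^{-1/4}$, and use it for $k$ below.
2. With $\hat\varphi_i=\varphi_{P_N}(O_i)$ and $\hat\zeta_i=\zeta_{P_N}(O_i)$, compute
$$\hat\alpha=\arg\min_\alpha\ \frac1N\sum_i(\hat\varphi_i-\langle\alpha,\hat\zeta_i\rangle)^2+\lambda_N\|\alpha\|^2.$$
3. Report
$$\hat\gamma=g_{\hat k}(\hat m)-\langle\hat\alpha,c_{\hat k}(\hat m)\rangle,\qquad \hat\sigma^2=\frac1N\sum_i(\hat\varphi_i-\langle\hat\alpha,\hat\zeta_i\rangle)^2.$$

The estimates are defined arbitrarily if a denominator vanishes.

Let $B_\delta$ consist of the $Q\in\mathcal P_r$ within Prokhorov distance $\delta$ of $P$ that satisfy $\mathbb E_Q\|O\|^\nu\le\mathbb E_P\|O\|^\nu+1$. A *loss* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Write $\bar\ell(\sigma)$ for its mean under $N(0,\sigma^2)$.

**Theorem 2.** Let $P\in\mathcal P_r$ with $\mathbb E_P\varphi_P^2>0$. Suppose $\lambda_N\to0$ and $\lambda_N^4N^{1-4/\nu}\to\infty$, as holds for $\lambda_N=1/\log N$.

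1. Under $P$, $\sqrt N(\hat\gamma-\gamma)=N^{-1/2}\sum_i\psi^*(O_i)+o_p(1)$, and $\hat\sigma^2\to\sigma_*^2$ in probability.
2. For some $\delta>0$, $\sqrt N\{\hat\gamma-\gamma(Q)\}/\hat\sigma$ converges in distribution to $N(0,1)$ uniformly over $Q\in B_\delta$. Wald intervals therefore have uniformly correct asymptotic coverage on $B_\delta$.
3. For every loss,
$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\sup_{Q\in B_\delta}\mathbb E_Q\,\ell\big(\sqrt N\{\hat\gamma-\gamma(Q)\}\big)\le\bar\ell(\sigma_*).$$

Theorem 2 imposes nothing on the shapes of the latent laws. The next assumption is needed only for the lower bound, and it restricts $P$ but not its neighbors.

**Assumption 3 (Regularity).** One of the following holds.

(a) All moments of $F$ and $\epsilon$ are finite. Among controls, the characteristic functions of $(Y_{\rm pre},Y_0)$ and of $Y_{\rm post}$ have no zeros. Moreover, $\operatorname{rank}\mathbf V_{\rm post}=\min(r,T_1)$ and $\operatorname{rank}\Gamma=k$.

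(b) $X$ contains an intercept, and the other coordinates of $F$ are nondegenerate normal given $A$. Both error blocks are nondegenerate normal, and $\operatorname{rank}\mathbf V_{\rm post}=r$.

The rank condition on $\Gamma$ is a nonnormality condition in the spirit of Reiersøl (1950). Let $U^\perp$ be the residual from the linear projection of $U$ on $X$ among controls.

**Lemma 2.** Let $P\in\mathcal P_r$. Then $\operatorname{rank}\Gamma=k$ if either of the following holds among controls:

1. $\mathbf V_{\rm post}$ has rank $r$ and no nonzero linear combination of $U^\perp$ is normal.
2. For some $t>0$, the matrix of third cumulants $[\operatorname{cum}(U_i^\perp,U_j,V_t^\top U)]_{i,j}$ is invertible.

For example, take any $r$, with $T_1=1$, $X=1$ and $V_1=(1,\dots,1)^\top$. Among controls, let the $U_j$ be independent centered exponentials with distinct scales $a_j$. The cumulant matrix is $\operatorname{diag}(2a_j^3)$. The second part of Assumption 2 also holds, because $1$ and the functions $u\mapsto a_j/(1-ia_ju)$ are linearly independent. Thus the theory covers designs with one post-treatment period and arbitrarily many confounders.

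We can now state the main result.

**Theorem 3.** Let $P\in\mathcal P_r$ satisfy Assumption 3. For every $\delta>0$, every loss and every sequence of estimators $\tilde\gamma_N$,
$$\liminf_{N\to\infty}\sup_{Q\in B_\delta}\mathbb E_Q\,\ell\big(\sqrt N\{\tilde\gamma_N-\gamma(Q)\}\big)\ge\bar\ell(\sigma_*).$$
If both error blocks have Lebesgue densities under $P$, the same holds with total variation in place of the Prokhorov distance.

By Theorems 2 and 3, $\hat\gamma$ is locally asymptotically minimax among all estimators, with the exact constant.

To compare it with bridge function estimators, let $\theta$ be any bridge coefficient. Let $q(Z)$ be any instrument that is square integrable among controls and satisfies $\mathbb E[(1-A)q(Z)W]=\mathbb E[AW]$. Put
$$\psi_{\theta,q}=\pi_1^{-1}\big\{A(\theta^\top W-\gamma)+(1-A)q(Z)(Y_0-\theta^\top W)\big\}.\tag{3}$$
For every weighting matrix, the asymptotic variance in IKM's Theorem 2 is $\mathbb E\psi_{\theta,q}^2$ with $\theta$ minimal and $q$ linear. The class (3) also allows every other linear bridge function and all nonlinear instruments.

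**Theorem 4.**

1. For every $P\in\mathcal P_r$ and all such $\theta$ and $q$, we have $\mathbb E\psi_{\theta,q}^2=\sigma_*^2+\mathbb E(\psi_{\theta,q}-\psi^*)^2$.
2. For $r=T_0=T_1=1$, there are a constant $C$ and laws $P_M$, $M\ge1$, satisfying IKM's conditions and Assumption 3(a), such that
$$\sigma_*^2\le CM^2,\qquad \inf_{\theta,q}\mathbb E\psi_{\theta,q}^2\ge M^4.$$

The gain is therefore unbounded even when the bridge function is unique and the instruments are chosen optimally.

## 5 Discussions

**The Sense of Optimality.** We let $N\to\infty$ before shrinking the neighborhood, as in Hájek (1972) and Chamberlain (1987). The strategy of computing the bound at convenient nearby laws is Chamberlain's. He uses multinomial approximations, whereas we smooth the latent variables. Under Assumption 3(b), the proof also shows that $\sigma_*^2$ is the Cramér–Rao bound of the normal factor model, so not knowing the latent laws costs nothing there. Under Assumption 3(a), we do not claim that $\psi^*$ lies in the tangent space at $P$ itself.

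**Laws Outside Assumption 3.** Theorem 2 and the first part of Theorem 4 still apply at these laws, but optimality remains open. Examples are normal confounders with nonnormal errors, and laws whose characteristic functions have zeros.

**Weak Confounders.** The estimator does not use $r$, but the neighborhoods hold $r$ fixed. We make no uniformity claim over additional, arbitrarily weak confounders. Smucler, Robins and Rotnitzky (2025) and Graham and Rotnitzky (2026) describe obstacles to uniform inference in related inverse problems.

## 6 Conclusions

The independence assumptions behind bridge functions carry more information than the bridge equations use. We collected this information in a finite list of polynomial identities and used it to improve the minimal bridge function estimator. The new estimator needs a weaker rank condition and never has a larger asymptotic variance. Under Assumption 3, no estimator has a smaller local asymptotic minimax risk.

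## A Proofs

Write $1_a=1\{A=a\}$, $\Sigma_a=\mathbb E[1_aFF^\top]$ and $\Sigma_\epsilon=\mathbb E[\epsilon\epsilon^\top]$. Assumption 2 makes $\Sigma_0$ invertible. The matrix $\Sigma_\epsilon$ commutes with $J_\pm$, and
$$S_0=L\Sigma_0L^\top+\pi_0\Sigma_\epsilon,\qquad S_1=J_w(L\Sigma_1L^\top+\pi_1\Sigma_\epsilon)J_w.\tag{4}$$

### A.1 Proofs in Section 3

*Proof of Lemma 1.* Substitute $D_j=LF_j+\epsilon_j$ in the factor preceding each exponential. It suffices to show that the error part contributes zero.

For $\mu_\pm$, that part is $\epsilon^\pm$, which has mean zero and is independent of $(A,(I-J_\pm)D)$. For $\mu_w$, exchanging $\epsilon_1^-$ and $\epsilon_2^-$ preserves the exponent and reverses the sign of $J_w(\epsilon_1-\epsilon_2)$. For $\mu$, the errors enter the exponent only through $\epsilon_1^-+\epsilon_2^-$ and $\epsilon_1^++\epsilon_3^+$, while
$$\epsilon_1-\epsilon_2-\epsilon_3=(\epsilon_1^--\epsilon_2^-)+(\epsilon_1^+-\epsilon_3^+)-\epsilon_2^+-\epsilon_3^-.$$
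The first two terms contribute zero by exchangeability, and the last two by independence. ∎

*Proof of Theorem 1.* By the preceding proof, $\mu_\pm(u)=(I-J_\mp)Lz_\pm(u)$, where $z_\pm(u)=\mathbb E[1_0Fe^{iu^\top(I-J_\pm)D}]$.

If $v^\top z_-\equiv0$, uniqueness of Fourier transforms gives $\mathbb E[v^\top F\mid Z,A=0]=0$, so $v=0$. If $v^\top z_+\equiv0$, differentiation at zero gives $(I-J_+)L\Sigma_0v=0$, so again $v=0$. Hence $\Gamma_\pm$ has range $(I-J_\mp)\mathcal L$. In particular, $\Gamma_-$ and $J_w\Gamma_-J_w$ have rank $k$.

By (1), $R_-$ and $R_w$ are positive multiples of $\Pi_-$ and $\Pi_w$. The matrix $R_+$ is a positive multiple of $\Pi_+$ if $\operatorname{rank}\mathbf V_{\rm post}=\min(r,T_1)$, and is zero otherwise. The matrix $R$ is a positive multiple of $\Pi$ if $\operatorname{rank}\Gamma=k$, and is zero otherwise. Lemma 1, (4) and $\bar w\in J_w\mathcal L$ now give $c_k=0$.

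Since $\mathbf V_{\rm pre}$ has rank $r$, some vector in $\mathcal N_-$ has a nonzero period-$0$ entry. Thus $n=n(m)$ is well defined, lies in $\mathcal N_-$ and satisfies $n^\top e_0=1$. Finally, $0=\mathbb E[An^\top D]=\pi_1\gamma+n^\top\bar w$. ∎

### A.2 Proofs in Section 4

#### A.2.1 Notation and Supporting Lemmas

Let $\chi_a(v)=\mathbb E[1_ae^{iv^\top F}]$ and $\chi_\epsilon(u)=\mathbb Ee^{iu^\top\epsilon}$. Then
$$\Phi_a(u):=\mathbb E[1_ae^{iu^\top D}]=\chi_a(L^\top u)\chi_\epsilon(u).$$
For $a=1$ we always take $u=J_wu$, so that $\Phi_1$ is observable. A function $f$ is *Hermitian* if $f(-u)=\overline{f(u)}$. For a scalar function $s$ of the data, $\|s\|$ is its $L^2$ norm.

Call $s\in L^2(P)$ *admissible* if $\mathbb Es=0$ and $s\perp\mathcal C$. For such $s$, consider the signed measures $P_\tau=(1+\tau s)P$. A subscript $\tau$ denotes evaluation at $P_\tau$, a dot denotes the derivative at $\tau=0$, and $x_\tau\doteq y_\tau$ means $x_\tau-y_\tau=o(\tau)$. The map $\tau\mapsto m(P_\tau)$ is a cubic polynomial with derivative $\mathbb E[s\iota_P]$. Therefore
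$$\dot g_k=\mathbb E[s\varphi_P],\qquad c_k(m(P_\tau))\doteq0.\tag{5}$$
The $\tau$-derivatives of (2a) are continuous in $u$, so they vanish at every $u$. Note that $\psi^*$ is admissible and $\mathbb E[\psi^*\varphi_P]=\sigma_*^2$.

**Lemma 3.** Suppose $O^{(j)}\sim Q_j$ converges almost surely to $O\sim P$, with bounded $\nu$th moments. Then $m(Q_j)\to m(P)$, and $(\varphi_{Q_j},\zeta_{Q_j})(O^{(j)})\to(\varphi_P,\zeta_P)(O)$ in $L^2$.

*Proof.* Evaluate $H$ at three independent copies of the coupling. By continuity and uniform integrability it converges in $L^2$. So do its mean and its conditional mean given the first copy. The derivatives of $g_k$ and $c_k$ are continuous at $m(P)$. ∎

By Skorokhod's representation, Lemma 3 applies whenever $Q_j\in B_{\delta_j}$ and $\delta_j\to0$.

**Lemma 4.** Every $\psi_{\theta,q}$ in (3) belongs to $\varphi_P+\mathcal C$.

*Proof.* Let $s$ be admissible, and let $n$ be the contrast corresponding to $\theta$. Since $n-n(m)\in\mathcal N_w$, we can write $n=n(m)+R_wy$. Put $n_\tau=n(m_\tau)+R_{w,\tau}y$. Then $\dot n=J_w\dot n$, and (5) gives
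$$g_k(m_\tau)\doteq-n_\tau^\top\bar w_\tau/\pi_{1,\tau},\qquad n_\tau^\top\mu_{-,\tau}(u)\doteq0.$$
Differentiate both relations, and apply uniqueness of Fourier transforms to the second:
$$\pi_1\dot g_k=-\dot n^\top\bar w+\mathbb E[sA(\theta^\top W-\gamma)],\qquad \mathbb E[1_0(\dot n^\top D+s\,n^\top D)\mid Z]=0.\tag{6}$$
The variable $1_0q(Z)n^\top D$ is square integrable, because $n^\top D=n^\top\epsilon^-$ is independent of $(A,Z)$. Multiplying the second identity by $q(Z)$ and taking expectations gives $-\dot n^\top\bar w=\mathbb E[s1_0q(Z)n^\top D]$.

Thus $\mathbb E[s\varphi_P]=\mathbb E[s\psi_{\theta,q}]$ for every admissible $s$. Both functions have mean zero, so their difference lies in $\mathcal C$. ∎

The next lemma shows that the list (2a)–(2c) is complete to first order. At the level of Fourier transforms, every admissible direction splits into changes of the loadings and of the three latent laws.

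**Lemma 5.** Suppose Assumption 3(a) holds and $s$ is admissible. There exist

- a real matrix $\dot L$ whose $X$ rows are zero, with $R_{-,\tau}(L+\tau\dot L)\doteq0$,
- smooth Hermitian functions $\beta_\pm$ of $u^\pm$, with $\beta_\pm(0)=0$ and $\nabla\beta_\pm(0)=0$, and
- functions $f_0,f_1$ on $\mathbb R^k$,

such that, for $a=0,1$,
$$\Psi_a(u):=\mathbb E\big[1_a(s-iu^\top\dot LF)e^{iu^\top D}\big]=\chi_\epsilon(u)\big[f_a(L^\top u)+\chi_a(L^\top u)\{\beta_-(u)+\beta_+(u)\}\big].\tag{7}$$

*Proof.* Under Assumption 3(a), $R$, $R_\pm$ and $R_w$ are positive multiples of the corresponding projections. Also $\Phi_0(u^\pm)\ne0$ for all $u$, so $\chi_\epsilon(u)=\chi_\epsilon(u^-)\chi_\epsilon(u^+)$ never vanishes. All Fourier transforms below are smooth, because all moments are finite.

**Step I: The loadings.** Since $\Gamma$ has range $\mathcal L$, we have $L=\Gamma M$ for some matrix $M$. The $X$ rows of $\Gamma_\tau M$ are close to $[0\ \ I_d]$. We can therefore choose a smooth $k\times k$ matrix $N_\tau$, with $N_0=I$, such that the $X$ rows of $\Gamma_\tau MN_\tau$ equal $[0\ \ I_d]$. Let $\dot L$ be the derivative of this product, and put $L_\tau=L+\tau\dot L$. By (5), applied to (2b) and to $R\mu$,
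$$R_\tau L_\tau\doteq0,\qquad R_{\pm,\tau}L_\tau\doteq0,\qquad R_{w,\tau}L_\tau\doteq0.\tag{8}$$

**Step II: Linear equations for $\Psi_a$.** Put $G=\nabla\Phi_0/\Phi_0$. Factoring the expectations over independent units gives
$$\begin{aligned}
i\mu_\mp(u^\pm)&=\Phi_0(u^\pm)(I-J_\pm)G(u^\pm),\\
i\mu(u)&=\Phi_0(u^-)\Phi_0(u^+)\big[\nabla\Phi_0(u)-\Phi_0(u)\{G(u^-)+G(u^+)\}\big],\\
i\mu_w(u)&=\Phi_0(u^-)J_w\big[\nabla\Phi_1(u)-\Phi_1(u)G(u^-)\big]\qquad(u=J_wu).
\end{aligned}\tag{9}$$
For fixed $u$, these formulas also hold at $P_\tau$ for small $\tau$. By (5), along $P_\tau$ we have
$$\begin{gathered}R_\mp G(u^\pm)\doteq0,\qquad R_w[\nabla\Phi_1(u)-\Phi_1(u)G(u^-)]\doteq0,\\ R\big[\nabla\Phi_0(u)-\Phi_0(u)\{G(u^-)+G(u^+)\}\big]\doteq0.\end{gathered}\tag{10}$$

Let $P_\tau^\sharp$ be the factor model with loadings $L_\tau$ and the latent laws of $P$. By Lemma 1 and (8), the relations (10) remain true if $\Phi_a$ and $G$ are computed under $P_\tau^\sharp$ while the $R$ matrices are still computed under $P_\tau$.

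Subtract the two versions of (10). The derivatives of the $R$ matrices cancel. We have $\dot\Phi_a-\dot\Phi_a^\sharp=\Psi_a$ and $\dot G-\dot G^\sharp=\nabla\rho$, where $\rho=\Psi_0/\Phi_0$. Because the errors have mean zero,
$$\Pi\{G(u^-)+G(u^+)\}=\Pi\nabla\chi_\epsilon(u)/\chi_\epsilon(u).$$
We obtain
$$\Pi_\mp\nabla\rho(u^\pm)=0,\tag{11}$$
$$\Pi\nabla(\Psi_0/\chi_\epsilon)(u)=\chi_0(L^\top u)\,\Pi\{\nabla\rho(u^-)+\nabla\rho(u^+)\},\tag{12}$$
$$\Pi_w\nabla(\Psi_1/\chi_\epsilon)(u)=\chi_1(L^\top u)\,\Pi_w\nabla\rho(u^-).\tag{13}$$
On the open set $\{\Phi_0\ne0\}$, (12) reads
$$\Pi\nabla\rho(u)=\Pi\{\nabla\rho(u^-)+\nabla\rho(u^+)\}.\tag{14}$$
In particular, $\Pi\nabla\rho(0)=0$.

**Step III: Integrability.** By (11), $\nabla\rho(u^\pm)$ lies in the complexification of $\mathcal N_\mp^\perp=\mathcal L+\operatorname{range}J_\pm$. Using the Moore–Penrose inverse, define
$$y_\pm(u)=(\Pi J_\pm)^\dagger\,\Pi\nabla\rho(u^\pm).$$
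This vector field depends only on $u^\pm$ and takes values in the complexification of $J_\pm\mathcal N$. It satisfies $\Pi y_\pm(u)=\Pi\nabla\rho(u^\pm)$ and $y_\pm(0)=0$. Let $\Lambda_\pm(u)$ be its Jacobian minus the transpose of its Jacobian. Differentiating (14) and using symmetry of the Hessian gives
$$\Pi\{\Lambda_-(u)+\Lambda_+(u)\}\Pi=0\quad\text{whenever }\Phi_0(u)\ne0.\tag{15}$$

Now apply the subtraction of Step II to the last entry of (2c), which is allowed by (4) and (8). Since $S_0=-\nabla^2\Phi_0(0)$, the matrix $M=\nabla^2\Psi_0(0)$ satisfies
$$\Pi(MJ_--J_-M)\Pi=0.\tag{16}$$
By the product rule,
$$\nabla^2\Psi_0(0)=\pi_0\nabla^2\rho(0)-\rho(0)S_0+\nabla\Phi_0(0)\nabla\rho(0)^\top+\nabla\rho(0)\nabla\Phi_0(0)^\top.$$
The matrix $S_0$ satisfies (16). So do the last two terms, because $\Pi\nabla\Phi_0(0)=\Pi\nabla\rho(0)=0$. Hence $\nabla^2\rho(0)$ satisfies (16), which says that $\Pi\Lambda_-(0)\Pi=0$.

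Applying (15) first at $0$ and then at $u^\pm$ gives $\Pi\Lambda_\pm(u)\Pi=0$ for all $u$. Since $\Lambda_\pm=J_\pm\Lambda_\pm J_\pm$, the field $y_\pm$ is curl free on every translate of $J_\pm\mathcal N$.

**Step IV: Integration.** Let $\bar u_\pm$ be the orthogonal projection of $u$ onto $J_\pm\mathcal N$, and set
$$\beta_\pm(u)=\int_0^1\bar u_\pm^\top\,y_\pm\big(u-(1-x)\bar u_\pm\big)\,dx.$$
This is a smooth function of $u^\pm$ that vanishes at zero together with its gradient. It is Hermitian because $y_\pm(-u)=-\overline{y_\pm(u)}$. By the Poincaré lemma, $\Pi\nabla\beta_\pm(u)=\Pi y_\pm(u)=\Pi\nabla\rho(u^\pm)$.

Equations (12) and (13) now show that $\Psi_a/\chi_\epsilon-\chi_a(L^\top u)(\beta_-+\beta_+)$ is constant along $\mathcal N$ for $a=0$, and along $\mathcal N_w$ for $a=1$. In each case it is therefore a function of $L^\top u$, which proves (7). ∎

The terms in (7) need not be Fourier transforms of perturbations of probability laws. Band-limited noise turns them into such perturbations.

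In dimension $j$, take a nonzero real even Schwartz function $\phi$ with compactly supported Fourier transform. Let $\kappa$ be the density proportional to the convolution $\phi^2*(1+\|\cdot\|^2)^{-(j+10)/2}$. Its characteristic function $\hat\kappa$ has compact support. The inequality $1+\|x+y\|^2\le2(1+\|x\|^2)(1+\|y\|^2)$ gives
$$\kappa(x)\asymp(1+\|x\|)^{-j-10},\qquad\|\nabla\kappa\|\le C\kappa,\qquad\kappa(x-y)\le C(1+\|y\|)^{j+10}\kappa(x).\tag{17}$$
Thus $\kappa$ has mean zero and a finite eighth moment. Every rescaling of $\kappa$ satisfies (17), with other constants.

**Lemma 6.** Let $\xi$ have density $\kappa$, possibly rescaled, and be independent of $(U,\Xi,\eta,w)$. Suppose that $\eta$ is independent of $(U,\Xi)$ and has all moments, and that $w$ is real with $\mathbb Ew^2<\infty$. For every smooth Hermitian function $\varrho$, there is a real square-integrable $S=S(U+\xi,\Xi)$ such that
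$$\mathbb E[Se^{iv^\top(U+\xi)}\mid\Xi]=\varrho(v)\hat\kappa(v)\,\mathbb E[we^{iv^\top(U+\eta)}\mid\Xi].$$
If $w=1$ and $\eta=0$, then $S$ and its gradient are bounded.

*Proof.* Multiply $\varrho$ by a smooth even cutoff equal to one on the support of $\hat\kappa$. The product is the Fourier transform of a real Schwartz function. Let $\kappa_1$ be the convolution of that function with $\kappa$. Then $\hat\kappa_1=\varrho\hat\kappa$, and $|\kappa_1|+\|\nabla\kappa_1\|\le C\kappa$ by (17). Put
$$S(x,\Xi)=\frac{\mathbb E[w\,\kappa_1(x-U-\eta)\mid\Xi]}{\mathbb E[\kappa(x-U)\mid\Xi]}.$$
The denominator is the conditional density of $U+\xi$. This gives the Fourier identity and the last assertion.

By Cauchy–Schwarz, the squared numerator is at most
$$C\,\mathbb E[w^2\kappa(x-U-\eta)\mid\Xi]\;\mathbb E[\kappa(x-U-\eta)\mid\Xi].$$
By (17) and the independence of $\eta$, the last factor is at most a constant times the denominator. Integrating over $x$ and $\Xi$ gives $\mathbb ES^2\le C\,\mathbb Ew^2$. ∎

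#### A.2.2 Proof of Lemma 2

Suppose $\operatorname{rank}\Gamma<k$. By (9), there is $v=(v_1,v_2)\ne0$ such that $f=v^\top\nabla\log\chi_0$ satisfies
$$f(L^\top u)=f(L^\top u^-)+f(L^\top u^+)$$
near zero. Hence $f(0)=0$. Varying the $X$ coordinates of $u$ shows that $f$ does not depend on its last $d$ arguments. Among controls, $v^\top F$ therefore has mean zero and is orthogonal to $X$. It follows that $v^\top F=v_1^\top U^\perp$, and $v_1\ne0$ because $\Sigma_0$ is invertible.

Moreover, $f(x+y)=f(x)+f(y)$ for small $x\in\mathbb R^r$ and small $y$ in the row space of $\mathbf V_{\rm post}$. Differentiating in $x$ and $y$ gives $\operatorname{cum}(v_1^\top U^\perp,U_j,V_t^\top U)=0$ for all $j$ and all $t>0$. This contradicts condition 2.

If $\mathbf V_{\rm post}$ has rank $r$, then $f$ is linear near zero. The log characteristic function of $v^\top F$ among controls is then quadratic near zero, so $v^\top F$ is normal. This contradicts condition 1. ∎

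#### A.2.3 Proof of Theorem 2

By Lemma 3, we can choose $\delta$ so that the following hold on $B_\delta$. The maps $g_k$ and $c_k$ have bounded first and second derivatives within a fixed distance of $m(Q)$. The $k$th eigenvalue of $\Gamma_-$ and the norm $\|\varphi_Q\|$ are bounded away from zero.

All stochastic orders below are uniform over $Q\in B_\delta$. We drop the subscript $Q$ and write $\lambda=\lambda_N$ and $\varsigma=1-4/\nu\le1/2$.

**Step I: Estimated moments.** The kernel $H$ has uniformly bounded second moments, also when its arguments repeat. Triples with a repeated index form a fraction $O(1/N)$ of all triples. Hoeffding's orthogonal decomposition therefore gives
$$\mathbb E\|\hat m-m-P_N\iota\|^2=O(N^{-2}),\qquad\mathbb E\|\iota_{P_N}(O_1)-\iota(O_1)\|^2=O(N^{-1}).$$
In particular, $\hat\Gamma_--\Gamma_-=O_p(N^{-1/2})$, so $\hat k=k$ with probability tending uniformly to one. On that event, Theorem 1 and Taylor's formula give
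$$g_k(\hat m)-\gamma=P_N\varphi+O_p(N^{-1}),\qquad c_k(\hat m)=P_N\zeta+O_p(N^{-1}).\tag{18}$$

Put $x=(\varphi,\zeta)$ and $\Omega=\mathbb E[x\otimes x]$, and let $\hat\Omega$ be the sample version built from $\hat x_i=(\hat\varphi_i,\hat\zeta_i)$. The bounds above give $N^{-1}\sum_i\|\hat x_i-x(O_i)\|^2=O_p(N^{-1})$. The Hilbert–Schmidt norm of $x\otimes x$ has bounded moments of order $\nu/4\in(1,2]$. Truncate it at $N^{4/\nu}$, and use second moments below the cutoff and first moments above it. This yields $\mathbb E\|P_N(x\otimes x)-\Omega\|=O(N^{-\varsigma})$. Hence $\|\hat\Omega-\Omega\|=O_p(N^{-\varsigma})$.

**Step II: The ridge regression.** Let $\mathcal K\alpha=\langle\alpha,\zeta\rangle$, and define
$$\alpha_\lambda=(\mathcal K^*\mathcal K+\lambda)^{-1}\mathcal K^*\varphi,\qquad\psi_\lambda=\varphi-\mathcal K\alpha_\lambda=\lambda(\mathcal K\mathcal K^*+\lambda)^{-1}\varphi,\qquad\sigma_\lambda=\|\psi_\lambda\|.$$
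Since $\alpha_\lambda$ minimizes the population ridge criterion, for every $\alpha$,
$$\sigma_\lambda^2+\lambda\|\alpha_\lambda\|^2\le\|\varphi-\mathcal K\alpha\|^2+\lambda\|\alpha\|^2.\tag{19}$$
Thus $\|\alpha_\lambda\|\le C\lambda^{-1/2}$. The formula for $\psi_\lambda$ gives $\sigma_\lambda\ge\lambda/C$. Comparing the sample and population normal equations,
$$\hat\alpha-\alpha_\lambda=(\hat\Omega_{\zeta\zeta}+\lambda)^{-1}\big\{\hat\Omega_{\zeta\varphi}-\Omega_{\zeta\varphi}-(\hat\Omega_{\zeta\zeta}-\Omega_{\zeta\zeta})\alpha_\lambda\big\}=O_p(\lambda^{-3/2}N^{-\varsigma}).$$
Combining this with (18) gives
$$\sqrt N(\hat\gamma-\gamma)=\sqrt NP_N\psi_\lambda+O_p(\lambda^{-3/2}N^{-\varsigma}),\qquad\hat\sigma^2=\sigma_\lambda^2+O_p(\lambda^{-2}N^{-\varsigma}).\tag{20}$$
Because $\lambda^4N^\varsigma\to\infty$, the remainders are $o_p(\sigma_\lambda)$ and $o_p(\sigma_\lambda^2)$.

**Step III: Limits.** At $Q=P$, the spectral theorem shows that $\psi_\lambda$ converges in $L^2$ to the projection of $\varphi$ onto $\ker\mathcal K^*=\mathcal C^\perp$. That projection is $\psi^*$, so (20) proves part 1.

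Lyapunov's ratio satisfies
$$N^{1-\nu/4}\,\mathbb E|\psi_\lambda/\sigma_\lambda|^{\nu/2}\le C(\lambda^3N^\varsigma)^{-\nu/4}\to0$$
uniformly. Hence $\sqrt N(\hat\gamma-\gamma)/\sigma_\lambda$ is uniformly asymptotically standard normal, and part 2 follows from (20).

For part 3, take $\bar\sigma>\sigma_*$ and a fixed $\alpha$ with $\|\varphi_P-\langle\alpha,\zeta_P\rangle\|<\bar\sigma$. By Lemma 3 and (19), $\sigma_\lambda\le\bar\sigma$ on $B_\delta$ for small $\delta$ and large $N$. The limiting risk is then at most $\bar\ell(\bar\sigma)$. Let $\bar\sigma\downarrow\sigma_*$. ∎

#### A.2.4 Proof of Theorem 3

We use the following standard facts on differentiability in quadratic mean (DQM). For the first three, see van der Vaart (1998, Lemma 7.6, Section 25.5 and Theorem 8.11).

- A family of densities is DQM if its square roots are continuously differentiable in the parameter and its Fisher information is finite and continuous.
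- DQM passes to any measurable function of the data, whose score is the conditional mean of the original score.
- Suppose $Q_\tau$ is DQM at $0$ with score $s\ne0$, and $\gamma(Q_\tau)$ has derivative $\dot\gamma$. Then, for every estimator sequence, the lower limit of the maximal risk over any neighborhood of $\tau=0$ is at least $\bar\ell(|\dot\gamma|/\|s\|)$.
- Along a DQM path, the mean of a statistic with locally bounded second moment is differentiable. Its derivative is its covariance with the score.

Consider a DQM path in $\mathcal P_r$ with score $s$ and bounded $\nu$th moments. The last fact, applied to $H$, and Theorem 1 give
$$\dot\gamma=\mathbb E_{Q_0}[s\varphi_{Q_0}],\qquad\mathbb E_{Q_0}[s\zeta_{Q_0}]=0.\tag{21}$$
We may assume $\sigma_*>0$, since otherwise the theorem is trivial.

**Case (a).** Apply Lemma 5 with $s=\psi^*$.

**Step I: Smoothing the latent variables.** Let $\xi_U,\xi_-,\xi_+$ be independent of each other and of everything else, with density $\kappa$ in dimensions $r$, $T_0+1$ and $T_1$. For $h>0$, put
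$$\tilde F=(U+h^2\xi_U,X),\qquad\tilde\epsilon=\epsilon+h(\xi_-,\xi_+,0),\qquad\tilde D=L\tilde F+\tilde\epsilon.$$
Let $\tilde O$ be the corresponding observation. The confounders receive less noise than the errors, which matters in Step III.

Apply Lemma 6 to each error block, with $w=1$, $\eta=0$ and $\varrho=\beta_\pm$. This gives bounded functions $s_\pm$ of $\tilde\epsilon^\pm$, with bounded gradients, such that
$$\mathbb E[s_\pm e^{iu^\top\tilde\epsilon^\pm}]=\beta_\pm(u)\,\mathbb Ee^{iu^\top\tilde\epsilon^\pm}.\tag{22}$$
Since $\beta_\pm$ and its gradient vanish at zero, $\mathbb Es_\pm=0$ and $\mathbb E[s_\pm\tilde\epsilon^\pm]=0$.

For the confounders, let $M=\mathbf V_{\rm pre}(\mathbf V_{\rm pre}^\top\mathbf V_{\rm pre})^{-1}$. Given $v=(v_1,v_2)$, let $u_v$ have pre-treatment block $Mv_1$, $X$ block $v_2-\mathbf B_{\rm pre}^\top Mv_1$, and zeros elsewhere. Then $L^\top u_v=v$ and $u_v^\top D=v^\top F+v_1^\top\eta$, where $\eta=M^\top\epsilon_{\rm pre}$. Evaluating (7) at $u_v$ gives
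$$f_a(v)=\frac{\mathbb E[1_as\,e^{iv^\top F+iv_1^\top\eta}]}{\chi_\epsilon(u_v)}-\sum_{j=1}^ki(\dot L^\top u_v)_j\,\mathbb E[1_aF_je^{iv^\top F}]-\beta_-(u_v)\,\mathbb E[1_ae^{iv^\top F}].$$
The multipliers $1/\chi_\epsilon(u_v)$, $i(\dot L^\top u_v)_j$ and $\beta_-(u_v)$ are smooth Hermitian functions of $v_1$ alone. Apply Lemma 6 to each term, with $\Xi=(A,X)$ and with $w$ equal to $s$, $F_j$ or $1$. Combining the results gives a square-integrable $s_F=s_F(A,\tilde F)$ such that
$$\mathbb E[1_as_Fe^{iv^\top\tilde F}]=\hat\kappa(h^2v_1)f_a(v).\tag{23}$$
Its mean is $f_0(0)+f_1(0)=\mathbb Es=0$.

**Step II: A parametric submodel.** Define $Q_{h,\tau}$ by keeping the three latent blocks independent and making the following changes:

- Use the loadings $L+\tau\dot L$.
- Multiply the law of $\tilde\epsilon^\pm$ by $1+\tau s_\pm$.
- Multiply the law of $(A,\tilde F)$ by $2/(1+e^{-2\tau s_F})$ and normalize.

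For small $\tau$ these are probability laws, and the errors have mean zero. Positivity holds because the smoothed confounder has an everywhere positive density given $(A,X)$.

As $\tau\to0$, $Q_{h,\tau}\to Q_{h,0}$ in total variation. As $h\to0$, $Q_{h,0}\to P$ weakly. The $\nu$th moments converge in both limits. If the errors have densities, the second limit also holds in total variation, by continuity of translations in $L^1$.

For small $h$ and $\tau$, the matrices $\mathbf V_{\rm pre}$ and $\Gamma_-$ retain ranks $r$ and $k$. By the formula for $\mu_-$ in the proof of Theorem 1, Assumption 2 then holds. Thus, for every small $h$, the laws $Q_{h,\tau}$ belong to $B_\delta$ for all $\tau$ near zero.

The complete data $(A,\tilde F,\tilde Y)$, where $\tilde Y$ collects the untreated outcomes, have a positive density with respect to the product of the untilted law of $(A,\tilde F)$ and Lebesgue measure. This density is continuously differentiable in $\tau$. By (17), its logarithmic derivative is bounded by $C_h(1+|s_F|+\|\tilde F\|)$. Its Fisher information is continuous, by dominated convergence in the variables $(A,\tilde F,\tilde\epsilon)$. Hence $Q_{h,\tau}$ is DQM at $\tau=0$. Call its score $s_h$.

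**Step III: Bounding the information.** The latent scores may be very large when $h$ is small, but the observed score is not. Let $k_h(u)=\mathbb Ee^{iu^\top(\tilde D-D)}$, and let $\dot{\mathbf V}$ be the block of $\dot L$ corresponding to $\mathbf V$.

Differentiate $\Phi_a(u)$ along $Q_{h,\tau}$. By (7), (22) and (23), the three tilts contribute $k_h(u)\Psi_a(u)$. The change in loadings contributes
$$k_h(u)\,\mathbb E[1_aiu^\top\dot LF\,e^{iu^\top D}]+h^2\,\mathbb E[1_aiu^\top\dot L(\xi_U,0)\,e^{iu^\top\tilde D}].$$
Integration by parts in $(\xi_-,\xi_+)$ turns the last term into $\mathbb E[1_az_he^{iu^\top\tilde D}]$, where
$$z_h=-h\,(\dot{\mathbf V}\xi_U)^\top\big(\nabla\log\kappa(\xi_-),\nabla\log\kappa(\xi_+)\big).$$
Here $\|z_h\|\le Ch$, with $C$ independent of $h$. Adding the contributions and using the definition of $\Psi_a$,
$$\mathbb E[1_as_h(\tilde O)e^{iu^\top\tilde D}]=\mathbb E\big[1_a\{\psi^*(O)+z_h\}e^{iu^\top\tilde D}\big].$$
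Uniqueness of Fourier transforms now gives
$$s_h(\tilde O)=\mathbb E[\psi^*(O)+z_h\mid\tilde O],\qquad\|s_h\|\le\sigma_*+Ch.$$

By (21) and Lemma 3, the derivative of $\gamma$ along the submodel satisfies
$$\dot\gamma_h=\mathbb E\big[\varphi_{Q_{h,0}}(\tilde O)\{\psi^*(O)+z_h\}\big]\to\mathbb E[\varphi_P\psi^*]=\sigma_*^2\qquad(h\to0).$$
In particular, $s_h\ne0$ for small $h$. The limiting maximal risk over $B_\delta$ is therefore at least $\bar\ell\big(\dot\gamma_h/(\sigma_*+Ch)\big)$. Letting $h\to0$ proves the bound.

**Case (b).** The normal factor models form a parametric family in $(L,\Sigma_0,\Sigma_1,\Sigma_\epsilon)$. Their observed laws lie in an exponential family with mean parameter $(S_0,S_1)$. The score space $\mathcal Q$ of this exponential family consists of the centered functions that are quadratic polynomials within each treatment group. Let $\mathcal T\subset\mathcal Q$ be the space of scores of the normal factor family at the given parameter value. We show that $\psi^*\in\mathcal T$.

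Let $s$ be admissible. We first reproduce its derivatives $(\dot S_0,\dot S_1)$ within the normal factor family. Put $L_\pm=(I-J_\mp)L$, both of full column rank, and
$$K=(I-J_+)S_0(I-J_-)=L_-\Sigma_0L_+^\top.$$
Differentiating $R_-\mu_-\doteq0$ and $R_w\mu_-\doteq0$ in $u$ at zero gives $R_{-,\tau}K_\tau\doteq0$ and $R_{w,\tau}K_\tau\doteq0$. The first relation implies $\Pi_-\dot K\Pi_+=0$. Hence
$$\dot K=M_-L_+^\top+L_-ML_+^\top+L_-M_+^\top$$
for some matrices $M_\pm=(I-J_\mp)M_\pm$ and $M$.

By moving multiples of $L_\pm$ into the middle term, we may take the $X$ rows of $M_\pm$ to be zero. The $XX$ block of $M$ then equals that of $\dot S_0$ and is symmetric. Choose a symmetric $\dot\Sigma_0$ with the same $X$ rows as $M$, and absorb $L_-(M-\dot\Sigma_0)$ into $M_-$. Then $\dot L=(M_-+M_+)\Sigma_0^{-1}$ and $\dot\Sigma_0$ reproduce $\dot K$. The two remaining diagonal blocks of $\dot S_0$ are reproduced by a choice of $\dot\Sigma_\epsilon$ in (4).

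The relation $R_{w,\tau}K_\tau\doteq0$ now gives $R_{w,\tau}(L+\tau\dot L)\doteq0$. Take provisionally $\Sigma_{1,\tau}=\pi_{1,\tau}\Sigma_1/\pi_1$, and let $\Delta$ be the resulting discrepancy in $\dot S_1$. The second entry of (2c) gives $\Pi_w\Delta=0$. Since $\Delta$ is symmetric with zero intercept entry, $\Delta=J_wL\Delta_1L^\top J_w$ for a symmetric $\Delta_1$ with zero intercept entry. Adding $\tau\Delta_1$ to $\Sigma_{1,\tau}$ removes the discrepancy.

Thus the projection of every admissible $s$ onto $\mathcal Q$ lies in $\mathcal T$. Equivalently, $\mathcal Q\cap\mathcal T^\perp\subset\mathcal C$. Since $L_+$ has full column rank, (3) admits a linear $q$. By Lemma 4, the resulting $\psi_{\theta,q}$ belongs to $\mathcal Q\cap(\varphi_P+\mathcal C)$, so its projection onto $\mathcal T$ also belongs to $\varphi_P+\mathcal C$. By (21), $\mathcal T\perp\mathcal C$, so this projection is $\psi^*$.

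The normal path with score $\psi^*$ has $\dot\gamma=\sigma_*^2$ and Fisher information $\sigma_*^2$. This proves the bound. ∎

#### A.2.5 Proof of Theorem 4

Part 1 follows from Lemma 4 and the Pythagorean theorem.

For part 2, take $X=1$, $V_t=1$, $b_t=0$ and $\pi_1=1/2$. Let $U-MA$ be independent of $A$ and Laplace with mean zero and variance one. Let the errors be independent, with $\epsilon_{-1},\epsilon_1\sim N(0,1)$ and $\epsilon_0\sim\frac12N(0,1)+\frac12N(0,M^2)$. IKM's conditions hold, and Assumption 3(a) holds by Lemma 2.

The only linear bridge function is $Y_{-1}$, with contrast $n=(-1,1,0,0)^\top$. Every instrument in (3) satisfies $\mathbb E[qU\mid A=0]=M$, so $\mathbb E[q^2\mid A=0]\ge M^2$. Therefore
$$\mathbb E\psi_{\theta,q}^2\ge2M^2\operatorname{Var}(\epsilon_0-\epsilon_{-1})\ge M^4.$$

For the upper bound, take $s=\psi^*$ and write the derivative of $n(m_\tau)$ as $\dot n=(-\dot\theta_1,0,0,-\dot\theta_2)^\top$. By (6), $\dot\theta_2=2\mathbb E[s1_0(Y_0-Y_{-1})]$ and
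$$\sigma_*^2=M\dot\theta_1+2\mathbb E[s1_0(Y_0-Y_{-1})]+2\mathbb E[sA(Y_{-1}-M)]\le M|\dot\theta_1|+CM\sigma_*.\tag{24}$$
Lemma 5 gives $\dot n^\top L+n^\top\dot L=0$, so $\dot\theta_1=(n^\top\dot L)_1$. Dividing (7) by $\Phi_0$ gives
$$\frac{\mathbb E[1_0se^{iu^\top D}]}{\Phi_0(u)}=u^\top\dot L\,\nabla\log\chi_0(L^\top u)+\frac{f_0}{\chi_0}(L^\top u)+\beta_-(u)+\beta_+(u).$$

Let $e_1=(0,0,1,0)^\top$. Evaluate this identity at $n+e_1$, $n$, $e_1$ and $0$, and add the results with signs $+,-,-,+$. The last three terms cancel, since $L^\top n=0$, $e_1^-=0$ and $n^+=0$. Because $\chi_0(v)=e^{iv_2}/(2+v_1^2)$, the first term gives
$$n^\top\dot L\,\{\nabla\log\chi_0(1,0)-\nabla\log\chi_0(0,0)\}=-\tfrac23\dot\theta_1.$$
At these four points, $|\Phi_0|$ is bounded below uniformly in $M$. By Cauchy–Schwarz, the left side is therefore at most $C\sigma_*$ in absolute value. Hence $|\dot\theta_1|\le C\sigma_*$, and (24) gives $\sigma_*\le CM$. ∎
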